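\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\bP}{\mathbf P}
\newcommand{\one}{\mathbb I}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}

\title{The limits of computability in the single disorder problem\\ with unspecified distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Markov sequence changes its law once, at a conditionally geometric moment. The laws before and after the change belong to known lists of lengths $l_0$ and $l_1$. One wants to stop within $d$ steps of the change with the largest probability. For finite state spaces and rational data we determine, for all $d,l_0,l_1$, whether some exactly optimal rule can always be carried out by an algorithm. If $l_0=1$, a finite automaton suffices. If $(l_0,l_1)=(2,1)$, an algorithm exists but an automaton need not. In every other case there is a model with no computable optimal rule. For $d\ge1$, three pre-change laws give such a model even with independent observations and one geometric prior, provided that enough post-change laws are allowed.
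\end{abstract}

\section{Introduction}

The Bayesian theory of disorder detection goes back to Shiryaev~\cite{Shi}. Bojdecki~\cite{Boj} proposed to judge a rule by the probability that it stops within $d$ steps of the disorder. Sarnowski and Szajowski~\cite{SS} treated this criterion for a Markov sequence whose laws before and after the change are known only to lie in two finite lists. In their model the hazard of the change may depend on the unknown pair of laws. Their rule compares a payoff with a limit $s^*=\lim_k s_k$ of recursively defined functions. The case of known laws is studied in~\cite{OSS}, and versions with a false alarm constraint are studied by Moustakides~\cite{Mou} and by Tajer and Heydari~\cite{TH}.

The model of \cite{SS} describes, for instance, a production line that has several possible normal regimes and several ways to fail. An operator has to reach each decision after a finite calculation. So one may ask whether the limit in Theorem~1 of \cite{SS} can be replaced by a formula or a terminating procedure, if necessary for a different optimal rule.

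This paper answers the question for finite state spaces and rational data. Let $l_0$ and $l_1$ be the numbers of pre-change and post-change laws. The table shows what is needed to carry out an optimal rule in the worst model of each size. It is the same for every $d\ge0$ (Theorem~\ref{main}).
\begin{center}
\begin{tabular}{c|cc}
 & $l_1=1$ & $l_1\ge2$\\ \hline
$l_0=1$ & finite automaton & finite automaton\\
$l_0=2$ & algorithm, but no automaton & no algorithm\\
$l_0\ge3$ & no algorithm & no algorithm
\end{tabular}
\end{center}
Thus uncertainty about the law after the change is harmless on its own, while uncertainty about the law before the change is not. If all pairs have the same hazard, the border lies between $l_0=2$ and $l_0=3$. For $d\ge1$ and unrestricted $l_1$, this border stays in place when the observations are independent (Theorem~\ref{iid}). The negative results concern exact optimality. Rules that are $\varepsilon$-optimal can always be computed.

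The closest negative results known to us come from control theory and automata theory. Exact planning in partially observed decision processes is undecidable (Madani, Hanks and Condon~\cite{MHC}). So is emptiness for probabilistic automata with commuting matrices (Bell~\cite{Bell}), and so is the exact threshold problem for discounted robust decision processes with static uncertainty~\cite{Rob}. In those problems somebody chooses actions or input letters. Here the observer can only stop, and three fixed hidden alternatives are enough. For models with a fixed hidden alternative, approximation algorithms are given in~\cite{RS,BR} and, for optimal stopping, in~\cite{AAI}.

We borrow three classical tools: recursively inseparable sets~\cite{Rog}, Conway's arithmetic coding of register machines~\cite{Con,Min}, and policy iteration with an asymptotic ordering of values, after Howard~\cite{How} and Blackwell~\cite{Bla}. The main new step is to run three interlaced copies of one computation. The gains from the observer's decisions in one copy are cancelled exactly by charges in the others.

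Section~\ref{model} describes the model. Section~\ref{exist} treats the cases in which a computable solution exists. Section~\ref{constr} constructs an auxiliary stopping problem that has none. The theorems are in Section~\ref{sol}. The Appendix converts the auxiliary problem into disorder models.

\section{Description of the model}\label{model}

\subsection{Basic notations}

We write $c^+=\max(c,0)$ and $c^-=\max(-c,0)$. Vectors are multiplied coordinatewise, $z^a$ is the vector $(z^{a_k})_k$, and $\|w\|=\sum_k|w_k|$. The length of a word $x$ is $|x|$.

\subsection{Change point problem}

The sequence $(X_n)$ takes values in a finite set and starts at a fixed $x_0$. The pair $\beta\in I_0\times I_1$, where $I_k=\{1,\dots,l_k\}$, and the moment $\theta$ are not observed. As in \cite{SS}, $\bP(\beta=(i,j))=b_{ij}\ge0$ and
\[
\bP(\theta=n\mid\beta=(i,j))=
\begin{cases}\pi_{ij},&n=1,\\ (1-\pi_{ij})p_{ij}^{n-2}q_{ij},&n\ge2,\end{cases}
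\qquad p_{ij}=1-q_{ij}\in(0,1).
\]
Given $\beta=(i,j)$ and $\theta$, the step from $X_{n-1}$ to $X_n$ follows the kernel $f_i$ if $n<\theta$, and the kernel $g_j$ if $n\ge\theta$. For each state $y$, all rows $f_i(y,\cdot)$ and $g_j(y,\cdot)$ have the same support. The kernels in each list are pairwise different, though they may share some rows.

By a \emph{model} we mean such a system in which all the numbers are rational. In all our examples $\pi_{ij}=q_{ij}$, so that $\theta$ is exactly geometric given $\beta$.

A \emph{rule} is a stopping time $\tau$ of $(X_n)$. The value $\tau=\infty$ counts as a failure. For a fixed integer $d\ge0$ put
\[
J(\tau)=\bP(|\theta-\tau|\le d),\qquad V=\sup_\tau J(\tau).
\]
A rule is \emph{optimal} if $J(\tau)=V$. A \emph{history} is a word $x=(x_1,\dots,x_n)$ that has positive probability as a value of $(X_1,\dots,X_n)$. A rule is \emph{computable} if an algorithm decides, for each history $x$, whether the rule stops at $x$. The algorithm may be designed for the given model, and its time and memory are unrestricted.

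Replacing $\tau$ by $\max(\tau,d+1)$ does not decrease $J$ (\cite[Lemma~2]{SS}), because $\theta\ge1$. It also preserves computability, and realizability by a finite automaton. So we consider only rules with $\tau\ge d+1$.

\section{Existence of a computable solution}\label{exist}

For a history $x$ of length $n\ge d+1$, define its \emph{reward} and its \emph{weights} by
\begin{align*}
R(x)&=\bP(\theta=n+d+1,\ (X_1,\dots,X_n)=x)-\bP(\theta=n-d,\ (X_1,\dots,X_n)=x),\\
w_{ij}(x)&=b_{ij}(1-\pi_{ij})q_{ij}p_{ij}^{n+d-1}\prod_{r=1}^nf_i(x_{r-1},x_r).
\end{align*}
If $n\ge d+2$, and also for $n=d+1$ when $\pi_{ij}=q_{ij}$, we have
\begin{equation}\label{R}
R(x)=\sum_{i,j}w_{ij}(x)\Bigl(1-\kappa_{ij}\prod_{r=n-d}^n\frac{g_j(x_{r-1},x_r)}{f_i(x_{r-1},x_r)}\Bigr),
\qquad \kappa_{ij}=p_{ij}^{-(2d+1)}.
\end{equation}
In every case
\begin{equation}\label{tail}
\sum_{|x|>N}|R(x)|\le2\,\bP(\theta>N-d).
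\end{equation}

The \emph{advantage} of continuing at $x$ is $A(x)=\sup_{\mathcal T}\sum_{y\in\mathcal T}R(y)$. Here $\mathcal T$ runs over the sets of histories extending $x$ that contain $x$ and are closed under taking prefixes of length at least $|x|$. Splitting $\mathcal T$ according to the next observation gives
\begin{equation}\label{bell}
A(x)=R(x)+\sum_yA(xy)^+ .
\end{equation}
By \eqref{tail}, truncation computes $A(x)$ to any prescribed accuracy, and $\sum_{|x|=n}|A(x)|\to0$.

\begin{lemma}\label{opt}
We have $V=\bP(\theta\le2d+1)+\sum_{|x|=d+1}A(x)^+$. A rule is optimal if and only if, at each history $x$ of length at least $d+1$ that it reaches, it stops when $A(x)<0$ and continues when $A(x)>0$.
\end{lemma}

\begin{proof}
For $d+1\le\tau\le\infty$,
\[
\one_{\{|\theta-\tau|\le d\}}=\one_{\{\theta\le2d+1\}}+\sum_{d+1\le n<\tau}\bigl(\one_{\{\theta=n+d+1\}}-\one_{\{\theta=n-d\}}\bigr).
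\]
Hence $J(\tau)$ equals $\bP(\theta\le2d+1)$ plus the sum of $R(x)$ over the histories at which $\tau$ continues. Substitute $R(x)=A(x)^+-A(x)^--\sum_yA(xy)^+$ and telescope:
\[
J(\tau)=\bP(\theta\le2d+1)+\sum_{|x|=d+1}A(x)^+-\sum_{\tau\text{ stops at }x}A(x)^+-\sum_{\tau\text{ continues at }x}A(x)^- .
\]
The last two sums are nonnegative, and both vanish exactly under the stated condition.
\end{proof}

The first-entrance rule on which \cite{SS} is built stops as soon as $A(x)\le0$. Other optimal rules may break the ties differently.

\begin{lemma}\label{one}
If $l_0=1$, then $V$ is rational and some optimal rule is realized by a finite automaton. Both can be computed from the data.
\end{lemma}

\begin{proof}
Let $n\ge d+2$ and $u=(x_{n-d-1},\dots,x_n)$. By \eqref{R} and \eqref{bell}, $A(x)=a_u(n)\prod_rf_1(x_{r-1},x_r)$, where the vectors $a(n)$ tend to zero and satisfy
\begin{equation}\label{vec}
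a(n)=\sum_jp_{1j}^nr_j+P\,a(n+1)^+ .
\end{equation}
The vectors $r_j$ are rational, and $P$ is the stochastic matrix that shifts $u$ according to $f_1$. Since $P$ does not increase the maximum norm, \eqref{vec} has only one solution tending to zero on any half-line $n\ge N$.

For a set $S$ of words $u$, let $1_S$ be the diagonal projection on $S$, and put
\[
a^S(n)=\sum_jp_{1j}^n(I-p_{1j}P1_S)^{-1}r_j .
\]
This sequence solves \eqref{vec} with $1_Sa$ in place of $a^+$. Each of its coordinates is a rational combination of the sequences $p_{1j}^n$. So it vanishes identically or has a constant sign beyond a computable index.

Let $S'$ be the set of eventually positive coordinates of $a^S$. For large $n$,
\[
a^{S'}(n)-a^S(n)=\sum_{k\ge0}(P1_{S'})^kP(1_{S'}-1_S)\,a^S(n+k+1)\ge0 .
\]
Therefore $S'\subseteq S''$. Starting from the empty set, we reach after finitely many steps a set with $S'=S$. Then $a^S$ solves \eqref{vec} for all $n$ beyond a computable $N$, so $a(n)=a^S(n)$ there. Backward induction gives the remaining values of $A$, and they are rational. The sign of $A(x)$ depends only on $u$ and $\min(n,N)$. Apply Lemma~\ref{opt}.
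\end{proof}

\begin{lemma}\label{two}
If $l_0=2$ and $p_{ij}=p_i$ does not depend on $j$, then a computable optimal rule exists.
\end{lemma}

\begin{proof}
Put $y_i=p_i^n\prod_rf_i(x_{r-1},x_r)$. Each $w_{ij}(x)$ is a fixed multiple of $y_i$. For $n\ge d+2$ and $u$ as above, $A(x)$ is a supremum of linear forms in $(y_1,y_2)$, and the family of forms depends only on $u$. Hence
\[
A(x)=(y_1+y_2)\,\phi_u\Bigl(\frac{y_1}{y_1+y_2}\Bigr)
\]
with $\phi_u$ convex on $(0,1)$.

If $\phi_u\ge0$ everywhere, let the rule always continue at $u$. Otherwise $\phi_u$ has at most two zeros, since a convex function with three zeros is nonnegative. Store the rational zeros in a table and stop at them. At any other rational argument $A(x)\ne0$, so approximating $A(x)$ eventually reveals its sign. There are finitely many words $u$, and the finitely many decisions at time $d+1$ can also be stored. The resulting rule is optimal by Lemma~\ref{opt}.
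\end{proof}

\section{Construction of a problem without a computable solution}\label{constr}

\subsection{Schemes and their values}

A \emph{scheme} on a finite index set $I$ is a finite directed multigraph with the following data. Each edge $e$ has an exponent vector $a_e\in\{3,4,\dots\}^I$. Each vertex $v$ has a linear form $r_v$ on $\mathbb R^I$ with rational coefficients, which may depend on a small rational parameter $z>0$. Consider the equations
\begin{equation}\label{C}
C_v(w)=r_v(w)+\sum_{e:\,v\to v'}C_{v'}(z^{a_e}w)^+,\qquad w\in(0,\infty)^I .
\end{equation}
We take $z$ smaller than the reciprocal of every out-degree. By contraction, \eqref{C} then has exactly one solution of order $O(\|w\|)$, and this solution is positively homogeneous.

Fix a starting vertex $v_0$ and a positive rational vector $w^0$. For a path $\sigma=e_1\dots e_n$ from $v_0$ to $v$, put $C(\sigma)=C_v(z^{a_{e_1}+\dots+a_{e_n}}w^0)$. A model \emph{simulates} the scheme if there is a computable map $\sigma\mapsto x(\sigma)$ into histories such that:
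\begin{itemize}
\item[(S1)] $A(x(\sigma))$ has the same sign as $C(\sigma)$;
\item[(S2)] if $C>0$ on all proper initial parts of $\sigma$, including the empty one, then $A>0$ on all proper prefixes of $x(\sigma)$ of length at least $d+1$.
\end{itemize}

\subsection{Coding of a register machine}

There are disjoint recursively enumerable sets $\cA,\cB$ such that no decidable set contains $\cA$ and is disjoint from $\cB$ \cite{Rog}. Every partial recursive function is computed by a register machine, whose instructions are increments and decrements with a zero test \cite{Min}. So we can fix a register machine with two halting instructions. On input $k$ it reaches the first if $k\in\cA$, reaches the second if $k\in\cB$, and otherwise runs forever.

Following \cite{Con}, assign distinct primes to the instructions and the registers, with $2$ for the input register. Choose one further prime $\varpi$. A configuration is coded by the product of the prime of the current instruction, the register primes raised to the register contents, and an arbitrary power of $\varpi$. Let $n(k)$ be the code of the initial configuration with input $k$ and no factor $\varpi$.

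One step of the machine multiplies the code by a fraction. This fraction depends only on which assigned primes divide the code. Use the same fraction for every integer divisible by exactly one instruction prime. Use the fraction $1$ at halting instructions and for all other integers. Finally, multiply all the fractions by one large power of $\varpi$. This defines a map $F$ of the positive integers with $F(n)\ge3n$.

Put $\chi(n)=1$ if $n$ is divisible by the first halting prime but not the second. Put $\chi(n)=-1$ in the reverse case, and $\chi(n)=0$ otherwise. Along the orbit of $n(k)$, the function $\chi$ is zero until the machine halts. Afterwards it equals $1$ if $k\in\cA$, and $-1$ if $k\in\cB$.

Let $M_0$ be the product of the assigned primes. The functions $\chi(n)$ and $F(n)/n$ have period $M_0$, and $M_0F(n)/n$ is an integer. Hence $\chi(n)$, $F(n)/n$ and $F(F(n))/n$ all have period $M=M_0^2$.

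\subsection{The main scheme}

The scheme has three coordinates. It is built from \emph{legs}, which join vertices labelled $Q$, $T$ and $B$. For a leg that starts at time $n$, write $n'=F(n)$ and $n''=F(n')$. There are five kinds of legs.
\begin{center}
\begin{tabular}{cccl}
start&end&time of the end&total exponent\\ \hline
$Q$&$T$&$n'$&$(n,\ n/2,\ n')$\\
$Q$&$B$&$n'$&$(n,\ n/2+n',\ n')$\\
$Q$&$T$&$n''$&$(n+n',\ n/2+n',\ n'+n'')$\\
$T$&$B$&$n'$&$(n,\ n+n',\ n')$\\
$B$&$T$&$n''$&$(n+n',\ n',\ n'+n'')$
\end{tabular}
\end{center}
Every leg lasts at least two steps. The \emph{type} $\lambda$ of a leg consists of its row and the residue of $n$ modulo $M$. The total exponent divided by the duration is a positive rational vector that depends only on $\lambda$. Let $a_\lambda$ be $h$ times this vector, where the integer $h$ is chosen below. Put $D_\lambda=z^{a_\lambda}$, and let $Y(\lambda)\in\{T,B\}$ be the end label.

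A vertex consists of a label and a residue modulo $M$. The labels are $U,Q,T,B$ and $L_\lambda$ for all types $\lambda$. Every edge increases the residue by one. The edges are as follows.
\begin{itemize}
\item From $U$ there are edges to $U$ and to $Q$, with exponent $h(1,\frac32,2)$.
\item From $Y\in\{Q,T,B\}$ with residue $\rho$ there is one edge to $L_\lambda$, with exponent $a_\lambda$, for each type $\lambda$ with start $Y$ and residue $\rho$.
\item From $L_\lambda$ there are edges to $L_\lambda$ and to $Y(\lambda)$, with exponent $a_\lambda$.
\end{itemize}
Choose $h$ so that all exponents are integers not smaller than $3$. In each row of the table, the third exponent minus the first equals the duration. Therefore
\begin{equation}\label{clock}
a_{e,3}-a_{e,1}=h\quad\text{for every edge }e .
\end{equation}

To define the rewards, let $\chi$ be evaluated at the residue of the vertex, and put
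\begin{gather*}
\psi_T=2w_2-w_1,\qquad\psi_B=2w_3-w_2,\\
\varphi_T=\psi_T+(\chi-4)w_3,\qquad\varphi_B=\psi_B,\qquad\varphi_Q=-2w_3 .
\end{gather*}
The rewards are
\[
r_U(w)=w_1,\qquad
r_{L_\lambda}(w)=\psi_{Y(\lambda)}(D_\lambda w)-\psi_{Y(\lambda)}(w),\qquad
r_Y(w)=\varphi_Y(w)+\sum_\lambda\psi_{Y(\lambda)}(D_\lambda w).
\]
In the last formula $Y\in\{Q,T,B\}$, and the sum is over the types that leave the vertex.

Start at $U$ with residue $0$ and $w^0=(1,1,1)$. Let $\sigma_n$ be the path that follows $n-1$ edges from $U$ to $U$ and then the edge to $Q$.

\begin{lemma}\label{core}
Let $z\le1/20$ and $n\ge1$. Put $n_k=F^k(n)$, $\xi_0=z^{hn}$ and $\xi_{k+1}=z^{hn_k}\xi_k$. Then
\[
C(\sigma_n)=\sum_{k\ge1}\chi(n_k)\,\xi_{k+1}.
\]
\end{lemma}

\begin{proof}
We suppress the residues. Put $G_\lambda=\psi_{Y(\lambda)}+C_{L_\lambda}^+$. Equations \eqref{C} become
\begin{align}
G_\lambda(w)&=\max\bigl\{\psi_{Y(\lambda)}(w),\ G_\lambda(D_\lambda w)+C_{Y(\lambda)}(D_\lambda w)^+\bigr\},\label{G}\\
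C_Y(w)&=\varphi_Y(w)+\sum_\lambda G_\lambda(D_\lambda w),\qquad Y\in\{Q,T,B\}.\label{Y}
\end{align}

\emph{Step 1: bounds.} By \eqref{G}, $G_\lambda(w)\ge G_\lambda(D_\lambda^sw)$ for every $s$. The right side tends to zero, so $G_\lambda\ge0$. We claim that
\begin{equation}\label{bound}
G_\lambda(w),\ C_T(w),\ C_B(w)\ \le\ 3(w_2+w_3).
\end{equation}
All these functions are at most $3(w_2+w_3)+K\|w\|$ for some $K\ge0$. The forms $\psi_Y$ and $\varphi_Y$ are at most $2(w_2+w_3)$, and only one type leaves a vertex $T$ or $B$. So \eqref{G} and \eqref{Y} give the same bound with $2zK$ in place of $K$. Iteration proves \eqref{bound}.

\emph{Step 2: one leg.} Consider the following vertices and vectors:
\[
\begin{array}{llll}
Q_0:&\text{label }Q,&\text{time }n_0,&w=(\xi_0,\sqrt{\xi_0\xi_1},\xi_1);\\
T_k:&\text{label }T,&\text{time }n_k,&w=(\xi_k,\xi_k,\xi_{k+1});\\
B_k:&\text{label }B,&\text{time }n_k,&w=(\xi_k,\xi_{k+1},\xi_{k+1}).
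\end{array}
\]
The path $\sigma_n$ ends at $Q_0$. By the table, the legs lead from $Q_0$ to $T_1$, $B_1$ and $T_2$, from $T_k$ to $B_{k+1}$, and from $B_k$ to $T_{k+2}$.

Take one of these legs, with type $\lambda$, end label $Y$ and duration $m\ge2$. Let $w^{(s)}=D_\lambda^sw^{(0)}$, $0\le s\le m$, be the vectors along it. Their exponents are integers and are affine in $s$. Comparing the two ends, we see that $w_1\ge w_2\ge w_3$ throughout. So \eqref{bound} gives
\begin{equation}\label{small}
G_\lambda(D_\lambda w),\ C_Y(D_\lambda w)\le6zw_2
\end{equation}
at every point of the leg. The first of these bounds holds for every type.

Let $s<m$. If $Y=T$ then $w_2\le zw_1$, and if $Y=B$ then $w_3\le zw_2$. In both cases $\psi_Y\le-w_2/2$. Since $\varphi_Y\le\psi_Y$, we get $C_Y(w^{(s)})\le(-\frac12+6z)w_2<0$. Also, since $G_\lambda\ge0$, the maximum in \eqref{G} is attained by its second term.

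Let $s=m$. Now $\psi_Y=w_2>12zw_2$, so \eqref{G} and \eqref{small} give $G_\lambda(w^{(m)})=w_2^{(m)}$. Moreover $C_Y\ge\varphi_Y>0$. Indeed, $\varphi_B=w_2$ at the end label $B$, and $\varphi_T\ge w_2-5w_3\ge(1-5z)w_2$ at the end label $T$.

Applying \eqref{G} for $s=1,\dots,m-1$, we conclude that
\begin{equation}\label{leg}
G_\lambda(w^{(1)})=w_2^{(m)}+C_Y(w^{(m)}).
\end{equation}

\emph{Step 3: cancellation.} Denote the right side of \eqref{leg} by $S^T_k$ if the leg ends at $T_k$, and by $S^B_k$ if it ends at $B_k$. By \eqref{Y} and \eqref{leg},
\begin{gather*}
C(\sigma_n)=-2\xi_1+S_1^T+S_1^B+S_2^T,\\
S^T_k=2\xi_k+(\chi(n_k)-4)\xi_{k+1}+S^B_{k+1},\qquad
S^B_k=2\xi_{k+1}+S^T_{k+2}.
\end{gather*}
When these relations are expanded, each $T_k$ and each $B_k$ with $k\ge1$ occurs exactly once, and the remainders tend to zero. Hence
\[
C(\sigma_n)=-2\xi_1+2\sum_{k\ge1}(\xi_k-\xi_{k+1})+\sum_{k\ge1}\chi(n_k)\xi_{k+1}.
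\]
The first two terms cancel.
\end{proof}

\begin{lemma}\label{nocomp}
A model that simulates the main scheme, with $z\le1/20$, has no computable optimal rule.
\end{lemma}

\begin{proof}
We have $C_U\ge r_U>0$. By (S2) and Lemma~\ref{opt}, every optimal rule reaches each history $x(\sigma_n)$. By Lemma~\ref{core}, $C(\sigma_{n(k)})$ is positive for $k\in\cA$, negative for $k\in\cB$, and zero otherwise. By (S1), the set of those $k$ for which the rule continues at $x(\sigma_{n(k)})$ contains $\cA$ and is disjoint from $\cB$. This set is not decidable.
\end{proof}

\section{Solution}\label{sol}

Lemmata~\ref{markov}--\ref{zero} in the Appendix turn schemes into models. We may add coordinates to a scheme, with coefficient zero in all rewards, without changing $C$.

\begin{theorem}\label{main}
Fix $d\ge0$ and $l_0,l_1\ge1$, and consider models with a finite state space and rational data.
\begin{enumerate}
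\item[(i)] If $l_0=1$, every model has a rational value and an optimal rule realized by a finite automaton. Both can be computed from the data.
\item[(ii)] If $l_0=2$, every model in which $p_{ij}$ does not depend on $j$ has a computable optimal rule. This covers all models with $(l_0,l_1)=(2,1)$. In some model with all $p_{ij}$ equal, no optimal rule is realized by a finite automaton.
\item[(iii)] If $l_0\ge3$, or if $l_0=2$ and $l_1\ge2$, some model has no computable optimal rule. One can take all $p_{ij}$ equal in the first case, and $p_{ij}$ depending only on $j$ in the second.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is Lemma~\ref{one}, and the positive part of (ii) is Lemma~\ref{two}.

For the example in (ii), take a scheme with two vertices. The starting vertex has reward $w_1$, two loops with exponents $(3,4)$ and $(4,3)$, and an edge with exponent $(3,3)$ to the second vertex. The second vertex has reward $w_1-w_2$ and no outgoing edges. Let $w^0=(1,1)$. After $k$ loops of the first kind, $l$ loops of the second kind and the final edge, $C$ has the sign of $k-l$.

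Apply Lemma~\ref{markov} with $c_{ij}=1$, placing the two coordinates at the pairs $(1,1)$ and $(2,1)$. A finite automaton is in the same state after $k$ and after $k'$ loops of the first kind, for some $k'\ge k+2$. Continue both paths with $l=k+1$. An optimal rule reaches both final histories and makes opposite decisions at them, which the automaton cannot do.

For (iii) we extend the main scheme to the index set $I_0\times I_1$, in the form $a_{e,ij}=\hat a_{e,i}+c_{ij}$ required by Lemma~\ref{markov}.
\begin{itemize}
\item If $l_0\ge3$, place $w_1,w_2,w_3$ at $(1,1),(2,1),(3,1)$. Put $c_{ij}=1$. Put $\hat a_{e,i}=a_{e,i}-1$ for $i\le3$, and $\hat a_{e,i}=2$ for $i>3$.
\item If $l_0=2$, place them at $(1,1),(2,1),(1,2)$. Put $\hat a_{e,i}=a_{e,i}-1$. Put $c_{i2}=1+h$, and $c_{ij}=1$ for $j\ne2$. By \eqref{clock}, the pair $(1,2)$ then has exponent $a_{e,3}$.
\end{itemize}
Lemmata~\ref{markov} and~\ref{nocomp} finish the proof.
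\end{proof}

\begin{corollary}
In each case of Theorem~\ref{main}(iii), it is undecidable whether $V$ exceeds a given rational number. This holds even with fixed kernels and hazards, when only $x_0$ and $(b_{ij})$ vary.
\end{corollary}

\begin{proof}
In Lemma~\ref{markov}, take for $v_0$ and $w^0$ the vertex and the vector at the end of $\sigma_{n(k)}$. Then $V>V_0$ if and only if $k\in\cA$. The set $\cA$ is not decidable.
\end{proof}

Call a model \emph{independent} if all $f_i$ and $g_j$ are strictly positive distributions that do not depend on the previous state, and $\pi_{ij}=q_{ij}=q$ for all $i,j$.

\begin{theorem}\label{iid}
Let $d\ge1$. All independent models with $l_0$ pre-change laws, and any number of post-change laws, have computable optimal rules if and only if $l_0\le2$. For $d=0$ there is an independent model with $l_0=l_1=6$ and no computable optimal rule.
\end{theorem}

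\begin{proof}
For $l_0\le2$ use Lemmata~\ref{one} and~\ref{two}. For $l_0\ge3$, extend the main scheme by the coordinates $3<i\le l_0$, with exponents $a_{e,3}+i$. The exponents of the edges from $U$ are then pairwise different, so Lemmata~\ref{window} and~\ref{nocomp} apply. For $d=0$ use Lemmata~\ref{zero} and~\ref{nocomp}.
\end{proof}

\begin{remark}
Each $s_k$ in \cite{SS} is given by a finite rational calculation in our models. So, in the examples of Theorem~\ref{main}(iii) and Theorem~\ref{iid}, no computable choice of the number of iterations gives an optimal rule. This is so even if the number may depend on the whole history. On the other hand, by \eqref{tail}, backward induction over the rules with $\tau\le N+1$ loses at most $2\bP(\theta>N-d)$ in every model.
\end{remark}

\begin{remark}
The algorithm of Lemma~\ref{two} contains a finite table, and we do not claim that the table can be computed from the data. The state spaces of our examples are large. For independent models we have not minimized $l_1$, and the cases $d=0$, $3\le l_0\le5$ remain open.
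\end{remark}

\appendix
\section{Lemmata}

\begin{lemma}\label{markov}
Let a scheme on $I_0\times I_1$ have exponents $a_{e,ij}=\hat a_{e,i}+c_{ij}$, with integers $\hat a_{e,i}\ge2$ and $c_{ij}\ge1$. For each $d\ge0$ there are arbitrarily small rational $z$ for which the scheme is simulated by a model with $l_0$ pre-change laws, $l_1$ post-change laws and $p_{ij}=t^{c_{ij}}$, for some rational $t$.

The history $x(\sigma)$ is a fixed initial word followed by one fixed word for each edge of $\sigma$. Only $x_0$ and $(b_{ij})$ depend on $v_0$ and $w^0$. Moreover $V=V_0+c\,C_{v_0}(w^0)^+$, where $c>0$ and the rational number $V_0$ is computable from the model.
\end{lemma}

\begin{proof}
Put $\pi_{ij}=q_{ij}$, $s=t^{d+1}$ and $P_{ij}=p_{ij}^{d+1}=s^{c_{ij}}$. We take $t<1$ so close to $1$ that $s>3/4$ and all $\kappa_{ij}<3/2$.

\emph{Step 1: removing the window.} We shall define a base chain and slow it down. Before each base transition we insert $d$ steps through auxiliary states, made with probability one under all laws. Base transitions then occur at times $d+1,2(d+1),\dots$, and each product in \eqref{R} involves exactly one of them.

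Measure the weights just after base transitions, and multiply $w_{ij}$ by the constant $\sum_{k=0}^dp_{ij}^k$. In these units, consider a base transition with probabilities $f_i,g_j$, taken from the weights $w$. It leads to the weights $w_{ij}P_{ij}f_i$. The $d+1$ rewards that involve it add up to
\[
\hat R=\sum_{i,j}w_{ij}P_{ij}(f_i-\kappa_{ij}g_j).
\]
Call the transition \emph{good} if $f_i>\kappa_{ij}g_j$ for all $i,j$, and \emph{bad} if $f_i<\kappa_{ij}g_j$ for all $i,j$. Every transition below is good or bad, so its $d+1$ rewards have a common sign.

Let $\hat A$ be $\hat R$ plus the sum of $A^+$ over the next base transitions. After a good transition, $A=\hat A$ at the first of the $d+1$ instants, and $A>0$ at all of them. After a bad transition there are two cases, by \eqref{bell}. If $\hat A<0$, then $A<0$ at the first instant. If $\hat A\ge0$, then $A=\hat A$ at the first instant and $A>0$ at the other $d$. In all cases $A$ and $\hat A$ have the same sign and the same positive part at the first instant. So we may work with the recursion $\hat A=\hat R+\sum\hat A^+$.

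\emph{Step 2: the base chain.} Let $\ell\ge3$, $z=s^\ell$ and $\phi_{e,i}=2s^{2-\ell}z^{\hat a_{e,i}}\le2z$. For each vertex $v$ take the states $v^-$, $v$ and $v^k$, $k\in I_0$. For each edge $e:v\to v'$ take the states $e_1,\dots,e_{\ell-2}$, and put $e_{\ell-1}=(v')^-$. Add two absorbing states $\dagger$ and $\ddagger$, whose loops are bad. The other transitions are as follows.
\begin{center}
\begin{tabular}{llll}
transition&$f_i$&$g_j$&\\ \hline
$v^-\to v$&$1/2$&$2/3$&bad\\
$v^-\to\dagger$&$1/2$&$1/3$&good\\
$v\to v^k$&$1/4$ if $i=k$, otherwise $\eta$&$\eta/(j+1)$&good\\
$v\to e_1$ ($e$ leaves $v$)&$\phi_{e,i}$&$\frac12\min_k\phi_{e,k}$&good\\
$v\to\dagger$&the remainder&the remainder&bad\\
$v^k\to\dagger$&$1/2$&$\gamma_{v,kj}$&good\\
$v^k\to\ddagger$&$1/2$&$1-\gamma_{v,kj}$&bad\\
$e_r\to e_{r+1}$ ($r\le\ell-2$)&$s$&$1/2$&good\\
$e_r\to\dagger$ ($r\le\ell-2$)&$1-s$&$1/2$&bad
\end{tabular}
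\end{center}
The last column is correct when $\eta$ and $z$ are small and $0<\gamma_{v,kj}<1/3$. In particular, for $v\to\dagger$ we then have $0<f_i\le3/4\le g_j$. The supports agree, and the rows at $v$ distinguish the kernels.

Going from an entry into $v$ to an entry into $v'$ along $e$ takes $\ell$ transitions. It multiplies $w_{ij}$ by $P_{ij}^\ell\phi_{e,i}s^{\ell-2}/2=z^{a_{e,ij}}$. Nothing can be gained after an absorbing state has been entered. Hence the value of $\hat A$ on entering $v$ with weights $w$ satisfies
\[
\hat A_v(w)=\sum_{i,j}\varrho_{v,ij}w_{ij}+\sum_{e:\,v\to v'}\hat A_{v'}(z^{a_e}w)^+,
\]
where
\[
\varrho_{v,ij}=1-\tfrac43\kappa_{ij}
+P_{ij}\sum_{k\in I_0}\Bigl[f_i(v,v^k)-\frac{\kappa_{ij}\eta}{j+1}
+f_i(v,v^k)P_{ij}\bigl(\tfrac12-\kappa_{ij}\gamma_{v,kj}\bigr)\Bigr]+\delta_{v,ij}.
\]
The term $\delta_{v,ij}$ collects the good transitions $v\to e_1$, $e_r\to e_{r+1}$ and $(v')^-\to\dagger$. It is rational and does not depend on the $\gamma$'s. It lies between $0$ and $2\ell s^\ell$ times the out-degree of $v$.

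\emph{Step 3: tuning.} We require that $\varrho_{v,ij}$ equal $\varepsilon$ times the coefficient of $w_{ij}$ in $r_v$. For fixed $v$ and $j$ this is a square linear system in $(\gamma_{v,kj})_k$. When $P_{ij}=\kappa_{ij}=1$ and $\eta=\delta_{v,ij}=\varepsilon=0$, it reads
\[
-\tfrac13+\tfrac14+\tfrac14\bigl(\tfrac12-\gamma_{v,ij}\bigr)=0,\qquad i\in I_0 .
\]
This system is nonsingular and has the solution $1/6$. Choose rational $t$ near $1$ and rational $\eta$ near $0$. Then choose $\ell$ large, and finally a small rational $\varepsilon>0$. The system now has a rational solution in $(0,1/3)$. By uniqueness in \eqref{C}, $\hat A_v=\varepsilon C_v$.

Start the chain at $v_0^-$. Choose $(b_{ij})$ so that the weights on entering $v_0$ are proportional to $w^0$. Let $x(\sigma)$ follow the edges of $\sigma$ and end on entering its last vertex. Step~1 gives (S1) and (S2). Lemma~\ref{opt} gives the formula for $V$, in which $V_0$ is $\bP(\theta\le2d+1)$ plus the total reward of the initial transition $v_0^-\to\dagger$.
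\end{proof}

In an independent model put $p=1-q$, $\kappa=p^{-(2d+1)}$, $w_i=\sum_jw_{ij}$ and $b_{j|i}=\bP(\beta=(i,j))/\sum_kb_{ik}$. Reading a letter $y$ multiplies $w_i$ by $pf_i(y)$. Formula \eqref{R} becomes
\begin{equation}\label{Riid}
R(x)=\sum_iw_i(x)\rho_i(W),\qquad
\rho_i(W)=1-\kappa\sum_jb_{j|i}\prod_{y\in W}\frac{g_j(y)}{f_i(y)},
\end{equation}
where the \emph{window} $W$ is the multiset of the last $d+1$ letters. The advantage depends only on the last $d+1$ letters, in their order, and on $w$. It is positively homogeneous in $w$.

In the next two lemmata we fix an edge $e_0$ that ends at $v_0$. If there is none, we add one from a new vertex.

\begin{lemma}\label{window}
Let $d\ge1$. Let a scheme on $I_0$ have an edge whose exponents are pairwise different. For all small rational $z$, it is simulated by an independent model with $l_0$ pre-change laws.
\end{lemma}

\begin{proof}
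\emph{Step 1: letters and windows.} Let $m=3d+2$. The alphabet consists of letters $v_1,\dots,v_m$ for each vertex $v$, one letter for each edge, and a letter $\dagger$. Let $N$ be its size. Draw the arrows $v_1\to\dots\to v_m$ for each $v$, and $v_m\to e\to v'_1$ for each edge $e:v\to v'$.

A window is \emph{regular} if it consists of $d+1$ consecutive letters of a path of arrows. These letters are distinct, and the path defines their \emph{natural order}. A regular window is of one of two kinds. It is \emph{inner} if it has the form $\{v_k,\dots,v_{k+d}\}$. Otherwise it is the window $O_{e,k}$, $0\le k\le d$, in whose natural order $e$ is followed by $k$ letters. The inner windows $\{v_1,\dots,v_{d+1}\}$ are called \emph{prizes}.

Give $v_k$ the class $k$ modulo $d+1$, and give edge letters the class $0$. A regular window contains one letter of each class. So when one regular window follows another, the entering letter has the class of the leaving one. Consequently, after a window in natural order, all windows appear in a cyclic rotation of their natural order for as long as they stay regular.

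\emph{Step 2: constants.} Let $l_1$ be the number of nonempty sets of at most $d+1$ letters. Choose a rational $p\le1/2$ with $\kappa\ge4l_1(d+1)^{d+1}$. Then choose a rational $\iota>0$ with $N\iota<p$ and $8N^{d+2}\iota<1$.

Consider the finite continuations of $(v_1,\dots,v_{d+1})$, including the empty one, along which all windows are inner. Give a continuation of length $s$ the mass $\iota^s$. Let $\Gamma$ be half the total mass of those that end in a prize. Let $Z$ be the total mass of those that end with $(v_{m-d},\dots,v_m)$. These numbers do not depend on $v$. They are rational, being given by a finite linear system, and they satisfy $\frac12\le\Gamma\le1$ and $Z>0$. Put
\[
c=\iota^d/8,\qquad c_0=\iota^{d+1}\Gamma-c(\iota+\dots+\iota^d)\ge\iota^{d+1}/4 .
\]

Define the pre-change laws by
\[
pf_i(v_k)=\iota,\qquad pf_i(e)=\frac{z^{a_{e,i}}}{Z\iota^{d+1}},
\]
with the remaining mass on $\dagger$. We take $z$ so small that $pf_i(e)\le\iota$. These laws are strictly positive and pairwise different.

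Write $r_{v,i}$ for the coefficients of $r_v$. We prescribe
\begin{equation}\label{pattern}
\rho_i(W)=\begin{cases}
1/2&\text{if $W$ is a prize},\\
0&\text{if $W$ is any other inner window},\\
-c&\text{if }W=O_{e,k},\ k\ge1,\\
\varepsilon r_{v',i}-c_0&\text{if }W=O_{e,0},\ e:v\to v',
\end{cases}
\end{equation}
and we require $\rho_i(W)<-1$ for irregular $W$. Here $\varepsilon>0$ is rational and so small that the last line lies in $[-1,-\iota^{d+1}/8]$.

\emph{Step 3: post-change laws.} For each nonempty set $S$ of at most $d+1$ letters, let $g_S$ be the mixture of the uniform law on $S$, with weight $1-\zeta$, and the uniform law on the alphabet, with weight $\zeta$. First let $\zeta=0$. For regular $S$ put
\[
b_{S|i}=\kappa^{-1}(d+1)^{d+1}(1-\rho_i(S))\prod_{y\in S}f_i(y)\in\Bigl(0,\frac1{2l_1}\Bigr].
\]
Divide the remaining mass equally among the other sets. Each of them receives more than $1/(2l_1)$.

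For regular $W$, only $S=W$ contributes to \eqref{Riid}, and \eqref{pattern} holds. For irregular $W$, the set $S$ of its letters is not regular. Its term alone gives $1-\rho_i(W)>\kappa(d+1)^{-(d+1)}/(2l_1)\ge2$.

Now view \eqref{pattern} as a square linear system for the numbers $b_{S|i}$ with $S$ regular, the remaining mass still being divided equally. It is nonsingular at $\zeta=0$. So for a small rational $\zeta>0$ it has a positive rational solution, and the strict inequalities persist. The laws $g_S$ are then strictly positive and pairwise different.

\emph{Step 4: histories at which $A<0$.} The extensions of a history by $s$ letters have total weight $p^s\|w\|$, and all $\rho_i\le1/2$. So at an irregular window $A\le-\|w\|+\frac12\|w\|\sum_{s\ge1}p^s<0$. We may therefore restrict attention to regular continuations.

Only prizes give positive rewards. If no prize can occur in fewer than $s$ steps, the future gain is at most $\frac12\|w\|\sum_{r\ge s}(N\iota)^r\le(N\iota)^s\|w\|$. This yields $A<0$ in two more situations.
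\begin{itemize}
\item[(a)] The window is $O_{e,k}$ with $k\ge1$, and the last letter belongs to no prize. A prize is then at least $d+1$ steps away, and $(N\iota)^{d+1}<c$.
\item[(b)] The window is $O_{e,0}$ with $e:v\to v'$, and the last letter is $v_{m-d+1}$. No regular window containing this letter meets a prize. So neither this letter nor the next one belongs to a prize. A prize is at least $d+2$ steps away, and $(N\iota)^{d+2}<\iota^{d+1}/8$.
\end{itemize}

\emph{Step 5: the recursion.} Let $A_e(w)$ be the advantage at $O_{e,0}$ in natural order, where $e:v\to v'$.

From $O_{e,k}$ in natural order, one regular continuation moves forward along the arrows. If $k<d$, the only other one repeats the oldest letter. If $k=d$, the other ones append an edge letter. All these other continuations fall under (a) or (b). The forward moves lead through $O_{e,1},\dots,O_{e,d}$ to the prize of $v'$, where $A\ge\|w\|/2$. Backward induction shows that at each of $O_{e,1},\dots,O_{e,d}$ we have $A\ge(\iota^d/2-2c)\|w\|>0$.

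At the inner windows of $v'$ the rewards are nonnegative. Moreover, the prize can be reached from each of them through inner windows. To do so, repeat letters until the one with the largest index is the oldest, and then replace it by the letter whose index is smaller by $d+1$. Hence $A>0$ at these windows.

A regular exit from the inner windows appends an edge letter. Either it falls under (a), or it leads to $O_{e',0}$ for an edge $e'$ leaving $v'$. In the latter case, by Step~1, it is made from $(v'_{m-d},\dots,v'_m)$ and arrives in natural order. Expanding \eqref{bell} and using homogeneity, we obtain
\begin{align*}
A_e(w)&=\varepsilon r_{v'}(w)+\bigl(-c_0-c(\iota+\dots+\iota^d)+\iota^{d+1}\Gamma\bigr)\|w\|
+\iota^{d+1}Z\sum_{e'}A_{e'}\bigl(pf(e')w\bigr)^+\\
&=\varepsilon r_{v'}(w)+\sum_{e'}A_{e'}(z^{a_{e'}}w)^+ .
\end{align*}
By contraction, $A_e=\varepsilon C_{v'}$.

Let $x(\sigma)$ begin with $O_{e_0,0}$ in natural order and follow the arrows up to the last edge letter of $\sigma$. Choose the prior of $i$ so that the weights after the first window are proportional to $w^0$. Then (S1) and (S2) hold.
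\end{proof}

\begin{lemma}\label{zero}
Let $d=0$. For all small rational $z$, the main scheme is simulated by an independent model with $l_0=l_1=6$.
\end{lemma}

\begin{proof}
The letters are the edges and $\dagger$. Let $p=1/2$, and give the vertices distinct rational numbers $s_v\in[1,2]$. For an edge $e:v\to v'$ put
\[
pf_i(e)=z^{a_{e,i}}\quad(i=1,2,3),\qquad pf_{4+\nu}(e)=z\,(s_{v'}/s_v)^\nu\quad(\nu=0,1,2).
\]
The remaining mass, which is positive for small $z$, goes to $\dagger$. Define numbers $\varrho_i(e)$ by the identity
\[
\sum_{i=1}^6\varrho_i(e)w_i=r_{v'}(w_1,w_2,w_3)-K\bigl(w_6-2s_{v'}w_5+s_{v'}^2w_4\bigr).
\]
Let $H$ bound the absolute values of the coefficients of all the $r_v$. Choose a rational $K$ so that $K(s_us_{v'}/s_v-s_{v'})^2>6H$ for all vertices $u\ne v$ and $v'$.

Put $g_i(e)=pf_i(e)(1-\varepsilon\varrho_i(e))$, again with the remaining mass on $\dagger$. Here $\varepsilon>0$ is rational and $\varepsilon|\varrho_i(e)|<1$. For small $z$ and $\varepsilon$, the laws in each list are pairwise different. Let $b_{ij}=0$ for $i\ne j$. By \eqref{Riid}, $\rho_i(e)=\varepsilon\varrho_i(e)$. Also $g_i(\dagger)>f_i(\dagger)$, so $\rho_i(\dagger)<-1$. The future gain is at most $\|w\|\sum_{s\ge1}p^s=\|w\|$. Hence $A<0$ after the letter $\dagger$.

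Choose $(b_{ii})$ so that the weights after the first letter $e_0$ are proportional to $(1,1,1,1,s_{v_0},s_{v_0}^2)$. Along any continuation without $\dagger$ we then have $w_1,w_2,w_3\le w_4$, and $w_{4+\nu}=s^\nu w_4$ for some $s>0$. The reward for a letter $e:v\to v'$ is therefore
\[
\varepsilon\bigl[r_{v'}(w_1,w_2,w_3)-K(s-s_{v'})^2w_4\bigr].
\]
As long as the letters form a path, $s=s_{v'}$ and the penalty term vanishes.

Suppose that a path ending at $u$ is followed by a letter $e:v\to v'$ with $v\ne u$. Then $s=s_us_{v'}/s_v$, and the penalty exceeds $6\varepsilon Hw_4$. The present and future gains are at most $\varepsilon H(w_1+w_2+w_3)\sum_{r\ge0}p^r\le6\varepsilon Hw_4$. So $A<0$ at this history.

Thus, on the histories $x(\sigma)=e_0\sigma$, recursion \eqref{bell} is recursion \eqref{C} multiplied by a positive constant. Both solutions are $O(z^{|\sigma|})$, and $z$ times the largest out-degree is less than one. Iterating shows that $A(x(\sigma))$ is this constant times $C(\sigma)$. This gives (S1) and (S2).
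\end{proof}

\end{document}
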